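\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pto}{\xrightarrow{p}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{cond}{Condition}

\title{\Large\textbf{The Infinitesimal Jackknife and Paired Observations:\\
A Short Proof of Covariance Consistency}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Infinitesimal Jackknife can estimate the covariance between an M-estimator
and a random forest fitted to the same data. Ghosal, Zhou and Hooker derived its
consistency from a remainder bound that rests on the Hoeffding decomposition of
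the trees. In this paper we give a self-contained proof with no Hoeffding
decomposition and no counting of subsamples. Up to a constant, a directional
derivative of a forest is the best in a class of unbiased estimates of a tree's
first projection. It is therefore enough to exhibit one good member of that
class, which we do by pairing observations and applying Bessel's inequality. The
proof works under the weaker of the two original conditions on the trees, and
shows that the error is negligible relative to the product of the standard
errors.
\end{abstract}

\section{Introduction} \label{sec:intro}

This paper is about why the Infinitesimal Jackknife (IJ) correctly estimates the
covariance between two different models. The IJ measures variability through the
derivatives of a statistic with respect to the weights of the observations
[\cite{jaeckel}], and for ensembles these derivatives have a convenient
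covariance form [\cite{efron}]. Multiplying the derivatives of two models gives
an estimate of their covariance. This was studied for two random forests in
\cite{gh20}, and for a forest and a function of a sample mean in \cite{gh21}. The
main theoretical result of \cite{gzh}, found in their Appendix C, is that the
estimate is consistent for a forest and a general smooth M-estimator.

The difficulty lies in showing that the derivatives of the forest are close to
those of its H\'ajek projection when the subsample size grows with the sample
size. \cite{gzh} take this from Lemma 13 of \cite{wa}, which expands a tree in
its Hoeffding (ANOVA) decomposition [\cite{es}] and bounds the contribution of
each order of interaction. The closest work under weak conditions on the trees
is \cite{pms} for the IJ and \cite{juergens} for the ordinary jackknife. Both
concern variances, and both use that decomposition. \cite{li} works instead with
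the covariance matrix of the inclusion indicators, but assumes that each member
of the ensemble is itself asymptotically linear, which is much more than
\cite{gzh} require.

In this paper we replace the expansion with a comparison. A directional
derivative is proportional to the difference between the trees that contain an
observation and the trees that omit it. Using only some of these trees can only
increase the mean squared error, so we are free to choose a convenient
collection. If each subsample takes one observation from each of $k$ pairs, the
choices are independent signs, and Bessel's inequality gives the required bound.

The ingredients are classical. Symmetrization improves an unbiased estimate
[\cite{halmos}], U-statistics can be compared with averages over disjoint blocks
[\cite{hoeffding}], and taking one unit from each pair is the half-sampling of
survey statistics [\cite{mccarthy}]. Estimating the first projection by holding
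one observation fixed goes back to \cite{sen}, and \cite{ck} do so with disjoint
blocks. Our contribution is their combination in Lemma~\ref{lem:forest}, which we
have not seen elsewhere. Our treatment of the M-estimator, and the use of the
Cauchy--Schwarz inequality to join the two models, follow \cite{gzh} and are
proved again here.

We fix notation in \S\ref{sec:frame}. Then in \S\ref{sec:ij} we describe the two
models and state the theorem. In \S\ref{sec:comb} we record consequences for
pairs of forests and for finite ensembles, and in \S\ref{sec:dis} we discuss the
limits of the result. The whole proof of the theorem is in Appendices
\ref{sec:mest} and \ref{sec:cons}, and the consequences are proved in
Appendix~\ref{sec:ext}.

\section{Asymptotic Framework} \label{sec:frame}

The training data $Z_1,\dots,Z_n$ are independent copies of $Z$, and limits are
taken as $n\to\infty$. We use the following notation:
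\begin{itemize}
\item \textbf{Empirical inner product}: For $a,b\in\RR^n$ put
$\langle a,b\rangle_n=\frac1n\sum_i a_ib_i$ and
$\|a\|_n^2=\langle a,a\rangle_n$. Euclidean and operator norms are written
$|\cdot|$.
\item \textbf{Functions as vectors}: A function $h$ of one observation is
identified with $(h(Z_i))_{i=1}^n$. We write $\bar h=\frac1n\sum_i h(Z_i)$ and
$\EE[h]=\EE[h(Z)]$.
\item \textbf{Query points}: The M-estimator predicts at a fixed point $x_1$ and
the forest at a fixed point $x_2$. These may differ, and we suppress them from
the notation.
\end{itemize}

\section{Infinitesimal Jackknife} \label{sec:ij}

If two predictions have directional derivatives $(U_i)$ and $(U_i')$, the IJ
estimates of the variance of the first, and of the covariance between the two,
are
\[
\hat V=\frac1{n^2}\sum_{i=1}^nU_i^2,\qquad
\hat C=\frac1{n^2}\sum_{i=1}^nU_iU_i'.
\]

\subsection{IJ for M-estimators}

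Let $\hat\theta$ maximize $\sum_i m(\theta,Z_i)$ over $\Theta\subseteq\RR^p$, and
let $\hat\eta=\eta(\hat\theta)$ be the prediction. Here $m$ is twice, and $\eta$
once, continuously differentiable in $\theta$. Write $s=\nabla_\theta m$ and
$H_n(\theta)=\frac1n\sum_i\nabla_\theta^2m(\theta,Z_i)$. The directional
derivatives are
\[
U_i=\hat v^\top s(\hat\theta,Z_i),\qquad
\hat v=-H_n(\hat\theta)^{-1}\nabla\eta(\hat\theta),
\]
where we set $\hat v=0$ if the inverse does not exist. The next condition
collects the regularity used in \cite{gzh}, where the consistency of
$\hat\theta$ and the control of the Hessian come from uniform laws of large
numbers.

\begin{cond} \label{cond:m}
There is an open ball $\mathcal B\subseteq\Theta$ with center $\theta_0$ such
that
\begin{itemize}
\item[(a)] $\hat\theta\pto\theta_0$, $\EE[s(\theta_0,Z)]=0$ and
$\EE|s(\theta_0,Z)|^2<\infty$;
\item[(b)] $\sup_{\theta\in\mathcal B}|H_n(\theta)-H(\theta)|\pto0$, where
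$H(\theta)=\EE[\nabla_\theta^2m(\theta,Z)]$ is continuous and invertible at
$\theta_0$;
\item[(c)] $K_n:=\sup_{\theta\in\mathcal B}
\frac1n\sum_i|\nabla_\theta^2m(\theta,Z_i)|^2=O_p(1)$.
\end{itemize}
\end{cond}

We put $\eta_0=\eta(\theta_0)$ and $v=-H(\theta_0)^{-1}\nabla\eta(\theta_0)$. The
influence function of the prediction is $\psi(z)=v^\top s(\theta_0,z)$, with
variance $\sigma^2=\EE[\psi^2]$.

\subsection{IJ for Random Forests}

A tree is a symmetric, square-integrable function $T$ of $k<n$ observations. Both
$T$ and $k$ may depend on $n$, and any auxiliary randomness has been averaged
out. For a $k$-subset $S$ of $\{1,\dots,n\}$, let $T_S$ be the tree built on
$(Z_i)_{i\in S}$. A star denotes averaging over a uniformly chosen $S$ with the
data held fixed. As in the consistency argument of \cite{gzh}, the forest and its
directional derivatives are
\[
\hat F=\EE_*[T_S],\qquad U_i'=n\cov_*(\ind\{i\in S\},T_S).
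\]
Since $\ind\{i\in S\}$ is a Bernoulli variable with mean $k/n$,
\begin{equation} \label{eq:D}
U_i'=k\Big(1-\frac kn\Big)D_i,\qquad\text{where }
D_i=\EE_*[T_S\mid i\in S]-\EE_*[T_S\mid i\notin S].
\end{equation}
Define
\[
g(z)=\EE[T(z,Z_2,\dots,Z_k)]-\EE[T],\qquad
\zeta_1=\EE[g^2],\qquad \zeta_k=\var(T).
\]
The H\'ajek projection of the forest is $\mathring F=\EE[T]+k\bar g$.

\begin{cond} \label{cond:rf}
$\zeta_1>0$ and $\zeta_k/(n\zeta_1)\to0$.
\end{cond}

This condition is due to \cite{pcm} and is the weaker of the two offered in
\cite{gzh}. The other asks that $k/n\to0$ and that $k\zeta_1/\zeta_k$ have a
nonzero limit.

\subsection{IJ for the Covariance} \label{subsec:thm}

Let $\tau_n=\sqrt{\var(\hat F)/n}$, so that $\sigma\tau_n$ is the product of the
asymptotic standard error of $\hat\eta$ and the standard error of $\hat F$.

\begin{thm} \label{thm:main}
Suppose Conditions \ref{cond:m} and \ref{cond:rf} hold.
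\begin{itemize}
\item[(i)] We have $\hat\eta=\eta_0+\bar\psi+o_p(n^{-1/2})$,
$n\hat V\pto\sigma^2$, and
\begin{equation} \label{eq:main}
\frac{\hat C-C_n}{\tau_n}\pto0,\qquad\text{where }
C_n=\cov(\bar\psi,\hat F)=\frac kn\EE[\psi g].
\end{equation}
\item[(ii)] If $n(\hat\eta-\eta_0)^2$ is uniformly integrable, then
$\cov(\hat\eta,\hat F)$ and $\cov(\hat\eta,\mathring F)$ both equal
$C_n+o(\tau_n)$. If $n\hat V$ is uniformly integrable, then
$\EE|\hat C-C_n|=o(\tau_n)$.
\end{itemize}
\end{thm}

\cite{gzh} also identify the covariance with $C_n$, and they express consistency
as\footnote{Their final display has $k/n^2$ where the estimate has $1/n^2$. The
factor $k$ is already contained in $U_i'$.}
\begin{equation} \label{eq:orig}
\EE[\hat C]-\cov(\hat\eta,\mathring F)\to0.
\end{equation}
Part (ii) bounds this difference by $o(\tau_n)$, where
$\tau_n^2\le\zeta_k/n$ tends to zero for trees of bounded variance. The
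integrability in (ii) is not spelled out in their paper, but some assumption of
this kind is needed before the moments in \eqref{eq:orig} exist. For example, the
mean of standard normal data with $\eta(\theta)=\theta+\exp(\theta^4)$ satisfies
Condition~\ref{cond:m}, yet $\EE[\hat\eta]=\infty$. For \eqref{eq:orig} alone it
suffices that $\zeta_k$, $\var(\hat\eta)$ and $\EE[\hat V]$ be bounded, because
then each of its two terms tends to zero (Appendix~\ref{sec:ext}). This is why we
measure the error relative to $\tau_n$.

\section{Combinations of Forests and Finite Ensembles} \label{sec:comb}

\subsection{Two Random Forests}

The same proof covers the pairs of forests considered in \cite{gh20}. Both
projections now vary with $n$, so a condition is needed for the law of large
numbers, a point stressed by \cite{juergens}.

\begin{cor} \label{cor:two}
Let $\hat F^{(1)}$ and $\hat F^{(2)}$ be forests satisfying
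Condition~\ref{cond:rf}, possibly with different trees, subsample sizes and query
points, and let $\hat C^{(12)}$ be their IJ covariance estimate. Suppose that
$h=g/\sqrt{\zeta_1}$ for the first forest satisfies
$\EE[h^2\ind\{|h|>\delta\sqrt n\}]\to0$ for every $\delta>0$. Then
\[
\frac{\EE\big|\hat C^{(12)}-\cov(\hat F^{(1)},\hat F^{(2)})\big|}
{\sqrt{\var(\hat F^{(1)})\var(\hat F^{(2)})}}\to0.
\]
\end{cor}

Taking the two forests equal gives ratio consistency of the IJ variance estimate.

\subsection{Finitely Many Trees}

In practice we grow trees $T_1,\dots,T_B$ on independent uniform $k$-subsets
$S_1,\dots,S_B$, each with its own independent auxiliary randomness. The
derivatives become $U_i^B=n\cov_b(\ind\{i\in S_b\},T_b)$, where $\cov_b$ is the
sample covariance with divisor $B$. The finite forest has conditional mean
$\hat F$ given the data, so its covariance with the M-estimator is that of
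$\hat F$.

\begin{cor} \label{cor:B}
If $n\var(T_1)/(Bk\zeta_1)\to0$, then Theorem~\ref{thm:main} remains true when
$\hat C$ is computed from $U_i^B$ in place of $U_i'$.
\end{cor}

When $\var(T_1)$ is of constant order, this is the sampling condition of
\cite{pms}.

\section{Discussions} \label{sec:dis}

We have reduced the forest's part in the consistency theorem to the inequality
$\EE[(D_i-g(Z_i))^2]\le16\zeta_k/n$. Its proof uses only the symmetry and the
second moment of $T$, so it applies to any subsampled ensemble.

Condition~\ref{cond:rf} cannot be relaxed to $\zeta_k=O(n\zeta_1)$. Let $Z$ be
uniform on $\{-1,1\}$, let $\hat\eta=\bar Z$, and take $k=2$ with
$T=z_1+z_2+\sqrt n\,z_1z_2$. Then $\zeta_1=1$, $\zeta_2=n+2$, $C_n=2/n$ and
$\var(\hat F)=4/n+2/(n-1)$. Direct calculation gives
\[
U_i=Z_i-\bar Z,\qquad U_i'=2(Z_i-\bar Z)\,\frac{n-2+n^{3/2}\bar Z}{n-1},
\]
so that $(\hat C-C_n)/\tau_n$ converges in distribution to $N(0,2/3)$.

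Finally, our theorem concerns subsampling without replacement, as does the
consistency argument of \cite{gzh}. Their experiments subsample with replacement.
A tree can then see repeated observations, which $\zeta_1$ and $\zeta_k$ do not
control, and we make no claim about that case.

\newpage
\appendix

\section{Asymptotics for M-estimators} \label{sec:mest}

We work on the event $\hat\theta\in\mathcal B$, whose probability tends to one,
and put $\theta_t=\theta_0+t(\hat\theta-\theta_0)$. By
Condition~\ref{cond:m}(a,b), $H_n(\theta_t)\pto H(\theta_0)$ and
$\nabla\eta(\theta_t)\pto\nabla\eta(\theta_0)$, uniformly in $t\in[0,1]$. In
particular $\hat v\pto v$. The score vanishes at an interior maximum, so
\[
0=\frac1n\sum_is(\theta_0,Z_i)
+\Big(\int_0^1H_n(\theta_t)\,dt\Big)(\hat\theta-\theta_0),\qquad
\hat\eta-\eta_0=\Big(\int_0^1\nabla\eta(\theta_t)\,dt\Big)^{\!\top}
(\hat\theta-\theta_0).
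\]
Eliminating $\hat\theta-\theta_0$ and using
$\frac1n\sum_is(\theta_0,Z_i)=O_p(n^{-1/2})$, we obtain
\begin{equation} \label{eq:linear}
\hat\eta-\eta_0=(v+o_p(1))^\top\frac1n\sum_is(\theta_0,Z_i)
=\bar\psi+o_p(n^{-1/2}).
\end{equation}

\section{Consistency of the IJ} \label{sec:cons}

\paragraph{Consistency in probability}
We prove the rest of Theorem~\ref{thm:main}(i).

\textit{Computing the target}: For square-integrable $h$, the covariance of
$h(Z_i)$ and $T_S$ is $\EE[hg]$ if $i\in S$ and zero otherwise. Hence
\begin{equation} \label{eq:target}
\cov(\bar h,\hat F)=\frac kn\EE[hg]=\cov(\bar h,\mathring F).
\end{equation}
The choice $h=\psi$ gives the formula for $C_n$. The choice $h=kg$ shows that
$\hat F-\mathring F$ is uncorrelated with $\mathring F$, so
\begin{equation} \label{eq:pyth}
\var(\hat F)=\frac{k^2\zeta_1}{n}+\var(\hat F-\mathring F).
\end{equation}
Thus $\tau_n\ge k\sqrt{\zeta_1}/n$. The same identity for a sample of size $k$
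gives $\zeta_k\ge k\zeta_1$, so Condition~\ref{cond:rf} implies $k/n\to0$.

\textit{Comparing inner products}: The theorem is unaffected by shifting and
rescaling $T$, so assume $\EE[T]=0$ and $\zeta_1=1$. Then $\zeta_k/n\to0$ and
$\tau_n\ge k/n$. We use three facts:
\begin{align}
\EE\|D-g\|_n^2&\to0 &&\text{(Lemma \ref{lem:forest})}, \label{eq:f1}\\
\|U-\psi\|_n&\pto0 &&\text{(Lemma \ref{lem:m})}, \label{eq:f2}\\
\EE\big|\langle\psi,g\rangle_n-\EE[\psi g]\big|&\to0
&&\text{(Lemma \ref{lem:lln})}. \label{eq:f3}
\end{align}
Since $\|\psi\|_n^2\pto\sigma^2$, \eqref{eq:f2} gives
$n\hat V=\|U\|_n^2\pto\sigma^2$. By \eqref{eq:D},
$\frac nk\hat C=(1-\frac kn)\langle U,D\rangle_n$, and the Cauchy--Schwarz
inequality gives
\begin{equation} \label{eq:cs}
\frac nk|\hat C-C_n|\le\|U-\psi\|_n\|D\|_n+\|\psi\|_n\|D-g\|_n
+\big|\langle\psi,g\rangle_n-\EE[\psi g]\big|+\frac{k\sigma}n.
\end{equation}
Here $\EE\|\psi\|_n^2=\sigma^2$, and $\EE\|D\|_n^2$ is bounded by \eqref{eq:f1}.
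So the first term tends to zero in probability and the others tend to zero in
$L^1$. This proves \eqref{eq:main}.

\paragraph{Consistency of moments}
For Theorem~\ref{thm:main}(ii), recall that nonnegative integrable variables
that converge in distribution, and whose means converge to the finite mean of the
limit, are uniformly integrable [\cite{bill}, Theorem 3.6]. This applies to
$n\bar\psi^2$ and to $\|\psi\|_n^2$.

If $n(\hat\eta-\eta_0)^2$ is uniformly integrable, then so is
$n(\hat\eta-\eta_0-\bar\psi)^2$, and its mean tends to zero by \eqref{eq:linear}.
By Cauchy--Schwarz, $\cov(\hat\eta-\bar\psi,\hat F)=o(\tau_n)$. The same holds
for $\mathring F$, whose variance is no larger, and \eqref{eq:target} gives the
first claim. If $n\hat V=\|U\|_n^2$ is uniformly integrable, then so is
$\|U-\psi\|_n^2$, and its mean tends to zero by \eqref{eq:f2}. The first term of
\eqref{eq:cs} then also tends to zero in $L^1$, which gives the second claim.

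It remains to prove the three lemmas.

\begin{lem} \label{lem:forest}
If $n\ge2k$, then for every $i$
\[
\EE[D_i\mid Z_i]=g(Z_i)\qquad\text{and}\qquad
\EE\big[(D_i-g(Z_i))^2\big]\le\frac{16\,\zeta_k}{n}.
\]
\end{lem}

\begin{proof}
We may take $i=1$ and $\EE[T]=0$. Call $G$ a \emph{contrast} if it is the average
of $T_S$ over a fixed list of $k$-subsets containing $1$, minus the average over
a fixed list of $k$-subsets omitting $1$. Every contrast, including $D_1$,
satisfies $\EE[G\mid Z_1]=g(Z_1)$.

\textit{Symmetrizing}: Averaging any contrast $G$ over all permutations of
$Z_2,\dots,Z_n$ gives $D_1$. These permutations preserve the distribution of
$G-g(Z_1)$, so by Jensen's inequality
\[
\EE\big[(D_1-g(Z_1))^2\big]\le\EE\big[(G-g(Z_1))^2\big].
\]
It therefore suffices to find one contrast that obeys the bound.

\textit{Pairing}: Let $\epsilon_1,\dots,\epsilon_k$ be independent uniform signs,
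and let $\EE_\epsilon$ average over them with the data fixed. From each pair
$\{j,k+j\}$, put $j$ into $S(\epsilon)$ if $\epsilon_j=1$, and $k+j$ otherwise.
Define
\[
G_j=\EE_\epsilon[T_{S(\epsilon)}\mid\epsilon_j=1]
-\EE_\epsilon[T_{S(\epsilon)}\mid\epsilon_j=-1]
=2\,\EE_\epsilon[\epsilon_jT_{S(\epsilon)}],\qquad j=1,\dots,k.
\]
Then $G_1$ is a contrast. The signs are orthonormal, so Bessel's inequality gives
$\sum_jG_j^2\le4\,\EE_\epsilon[T_{S(\epsilon)}^2]$. Exchanging pairs shows that
the $G_j$ have the same distribution. Taking expectations, we get
$\EE[G_1^2]\le4\zeta_k/k$.

\textit{Repeating}: The contrast $G_1$ uses $Z_1$ and $2k-1$ other observations.
Keeping $Z_1$, compute it on each of $q=\lfloor n/(2k)\rfloor\ge n/(4k)$ disjoint
blocks of $2k-1$ other observations. The average $G$ of the results is a
contrast. Given $Z_1$, the $q$ results are independent and identically
distributed with mean $g(Z_1)$, so
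\[
\EE\big[(G-g(Z_1))^2\big]=\frac{\EE[\var(G_1\mid Z_1)]}{q}
\le\frac{4\zeta_k}{kq}\le\frac{16\,\zeta_k}{n}.\qedhere
\]
\end{proof}

\begin{lem} \label{lem:m}
Under Condition~\ref{cond:m}, $\|U-\psi\|_n\pto0$.
\end{lem}

\begin{proof}
On the event $\hat\theta\in\mathcal B$, with $\theta_t$ as in
Appendix~\ref{sec:mest},
\[
U_i-\psi(Z_i)=\hat v^\top\Big(\int_0^1\nabla_\theta^2m(\theta_t,Z_i)\,dt\Big)
(\hat\theta-\theta_0)+(\hat v-v)^\top s(\theta_0,Z_i).
\]
By the triangle inequality and Jensen's inequality,
\[
\|U-\psi\|_n\le|\hat v|\,K_n^{1/2}\,|\hat\theta-\theta_0|
+|\hat v-v|\Big(\frac1n\sum_i|s(\theta_0,Z_i)|^2\Big)^{1/2}\pto0.\qedhere
\]
\end{proof}

\begin{lem} \label{lem:lln}
Let $g$ and $h$ depend on $n$, with $\EE[g^2]=1$ and
$\EE[h^2\ind\{|h|>\delta\sqrt n\}]\to0$ for every $\delta>0$. Then
$\EE|\langle h,g\rangle_n-\EE[hg]|\to0$. In particular, this holds for $h=\psi$.
\end{lem}

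\begin{proof}
Write $h=h_1+h_2$ with $h_1=h\ind\{|h|\le\delta\sqrt n\}$. The variance of
$\langle h_1,g\rangle_n$ is at most $\EE[h_1^2g^2]/n\le\delta^2$, and
$\EE|h_2g|\le\EE[h_2^2]^{1/2}\to0$. Hence
\[
\EE\big|\langle h,g\rangle_n-\EE[hg]\big|\le\delta+2\,\EE|h_2g|=\delta+o(1),
\]
and $\delta$ is arbitrary. The fixed square-integrable function $\psi$ satisfies
the hypothesis by dominated convergence.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Further consequences for random forests} \label{sec:ext}

Lemma~\ref{lem:forest} implies that, for $n\ge2k$,
\begin{equation} \label{eq:D2}
\EE[D_i^2]\le\zeta_1+16\,\zeta_k/n.
\end{equation}

\paragraph{The unnormalized statement}
By \eqref{eq:D}, \eqref{eq:D2} and $k\zeta_1\le\zeta_k$, both
$\EE\|U'\|_n^2/n$ and $\var(\mathring F)$ are at most $9k\zeta_k/n$ when
$n\ge2k$. By Cauchy--Schwarz,
\[
\EE|\hat C|+|\cov(\hat\eta,\mathring F)|
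\le3\sqrt{k\zeta_k/n}\,\Big(\EE[\hat V]^{1/2}+\var(\hat\eta)^{1/2}\Big).
\]
Since $k/n\to0$, this proves the remark on \eqref{eq:orig} at the end of
\S\ref{subsec:thm}.

\paragraph{Proof of Corollary~\ref{cor:two}}
Normalize each forest so that $\EE[T]=0$ and $\zeta_1=1$, and let $k_1,k_2$ be
the subsample sizes. Repeat \eqref{eq:cs} with $(1-k_1/n)D^{(1)}$ in place of $U$
and $g^{(1)}$ in place of $\psi$. Lemmas \ref{lem:forest} and \ref{lem:lln} give
\[
\EE\Big|\frac n{k_1k_2}\hat C^{(12)}-\EE[g^{(1)}g^{(2)}]\Big|\to0.
\]
To identify the target we use the Efron--Stein inequality [\cite{blm}, Theorem
3.1]: if $W,W_1,\dots,W_n$ are square-integrable functions of the data and $W_i$
does not depend on $Z_i$, then $\var(W)\le\sum_i\EE[(W-W_i)^2]$. For either
forest take $W=\hat F$ and $W_i=\EE_*[T_S\mid i\notin S]$, so that
$W-W_i=kD_i/n$. Then \eqref{eq:pyth} and \eqref{eq:D2} give
$\var(\hat F-\mathring F)\le16k^2\zeta_k/n^2=o(k^2/n)$. By \eqref{eq:target},
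$\hat F-\mathring F$ is uncorrelated with both projections. Therefore
\[
\cov(\hat F^{(1)},\hat F^{(2)})
=\frac{k_1k_2}n\big(\EE[g^{(1)}g^{(2)}]+o(1)\big).
\]
The denominator in the corollary is at least $k_1k_2/n$ by \eqref{eq:pyth}, and
the result follows. \qed

\paragraph{Proof of Corollary~\ref{cor:B}}
Normalize as before, and let $A_b\in\RR^n$ have entries $\ind\{i\in S_b\}-k/n$.
Then $\EE[A_b]=0$ and $|A_b|^2\le k$. With bars denoting averages over $b$,
\[
\frac{U^B-U'}n=\frac1B\sum_{b=1}^B\Big(A_bT_b-\frac{U'}n\Big)-\bar A\,\bar T.
\]
Given the data, the summands are independent and centered, so the first term has
mean square at most $k\var(T_1)/B$. The second term obeys the same bound. Indeed,
$\EE[|\bar A|^2\bar T^2]\le\EE[|\bar A|^2T_1^2]$ by Jensen's inequality and
symmetry, and $\EE[|\bar A|^2\mid A_1,T_1]\le k/B$. Hence
\[
\EE\|U^B-U'\|_n^2\le4nk\var(T_1)/B=o(k^2).
\]
Replacing $U'$ by $U^B$ adds at most $\|U\|_n\|U^B-U'\|_n/k$ to the right side of
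\eqref{eq:cs}. This tends to zero in probability, and also in $L^1$ when
$\|U\|_n^2$ is uniformly integrable. \qed

\end{document}
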